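\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Acc}{\mathrm{Acc}}
\newcommand{\acc}{\mathrm{acc}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cH}{\mathcal{H}}

\title{Monotone Learning From Heterogeneous Federated Learning Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Incentive mechanisms for federated learning (FL) commonly assume that additional data never harm the shared model. With heterogeneous data this can fail, and an agent may gain by deleting examples of a majority class. We study when the assumption can be made exactly true. For label skew with a class-balanced target, we construct a learner whose expected accuracy is non-decreasing in every class count, for all class-conditional distributions. For any countable hypothesis class of finite Natarajan dimension and every vector of counts, its excess error is within a root-logarithmic factor of the minimax rate for that dimension with a quarter of each count, rounded down. For arbitrary agent distributions and a fixed mixture as the target, monotonicity gives each agent a veto: if one agent of positive weight supplies nothing, no monotone learner can learn. Once each such agent supplies four examples, a monotone learner attains the rate of weighted empirical risk minimization up to a root-logarithmic factor. Under label skew, paying for the accuracy of our learner removes any incentive to discard examples on the basis of their labels. The results are statistical: the learners are randomized and improper, access the submitted examples directly, and are not computationally efficient.
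\end{abstract}

\section{Introduction}

Agents in federated learning (FL) hold different kinds of data and must be rewarded for collecting more. \citet{pang} propose to pay them for moving their label distributions toward a reference distribution. Their proposal meets one difficulty twice. First, an agent can balance its labels by deleting examples as well as by collecting them. Second, the equilibrium analysis uses \emph{well-behaved} utilities \citep{blum}, under which no agent's effort harms another agent.

The direct remedy is to pay for the accuracy of the trained model. This works if more data from any agent, of any class, never lower the expected accuracy. Standard learners do not have this property, even after reweighting (Example~\ref{ex:erm}). \citet{bousquet} enforce it for a single iid stream. To feed their learner $t$ iid draws from a mixture with certainty, however, one needs $t$ examples from \emph{every} component. The resulting accuracy is set by the smallest contribution, and the benefit of federation is lost. This leads to our question:
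\textit{Can a learner guarantee that no contribution hurts, while using heterogeneous and unbalanced contributions almost as well as any learner?}

Our contributions are as follows.
\begin{itemize}
\item Under label skew with a balanced target, we give a learner that is exactly monotone in every class count. When each count is zero or at least four, its rate is minimax up to a root-logarithmic factor, however unequal the counts are (Theorems~\ref{thm:main}(a) and~\ref{thm:minimax}).
\item Under arbitrary heterogeneity, a monotone learner learns nothing if one agent of positive weight is absent. It can also be forced to have constant excess error when every agent gives one example (Theorem~\ref{thm:veto}). With four examples from each of $N$ equally weighted agents, excess error $\tilde O(\sqrt{d/N})$ is attainable for countable classes of dimension $d$ (Theorem~\ref{thm:main}(b)).
\item We give a black-box version for any training algorithm, with an overhead that grows with the number of sources (Theorem~\ref{thm:box}), and derive the consequences for the label-skew collection game (Theorem~\ref{thm:game}).
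\end{itemize}
We impose no constraints on computation, communication or privacy.

\section{Related Work}

\textbf{Data sharing games}
Payoffs that do not decrease with contributions are a standing hypothesis in this literature \citep{blum,karimireddy,pang,alkarmi}. We construct learners whose true accuracy satisfies it. Several of these works also assume concavity, which we do not address.

\textbf{Monotone learning}
\citet{dgl} asked for a consistent classifier whose expected error never increases with the sample size, and \citet{viering} and \citet{mhammedi} revived the question. Violations are common on real data \citep{yan}. \citet{pestov} constructed such a classifier. The closest work to ours is that of \citet{bousquet}, who make any multiclass learner monotone on $n$ iid examples, losing a constant factor in $n$ and an additive $O(\sqrt{\log n/n})$. We borrow their idea of creating slack by mixing in a shrinking amount of random guessing. They revise the model only when the sample has grown by a constant factor. With many sources, sample sizes are only partially ordered, and a single step may improve the attainable error by a tiny amount. This calls for a different construction.

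\textbf{Unbalanced and multi-source data}
Weighted empirical risk minimization (ERM) over several sources is analyzed by \citet{bendavid}. Discarding majority data can improve worst-group error \citep{chaudhuri}, and is minimax optimal in some binary nonparametric models \citep{chatterji}. These works do not guarantee monotonicity. Our proofs also use exponential weights \citep{catoni}, Lindeberg's replacement argument applied to a soft maximum \citep{chatterjee}, empirical covers \citep{buescher}, and symmetric unbiased estimators \citep{halmos}.

\section{Problem Formulation}

\subsection{Preliminaries}

\textbf{The learning model}
There are $I\ge2$ labels and $N$ sources. Source $k$ has an unknown distribution $P_k$ on $\mathcal X\times[I]$ and a known weight $p_k\ge0$, with $\sum_kp_k=1$. Let $p_{\min}$ be the smallest positive weight. A \emph{predictor} $f$ maps each input to a probability vector over labels. Its accuracy is
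\[
\acc(f)=\sum_kp_k\,\E_{(x,y)\sim P_k}f_y(x).
\]
A classifier $h:\mathcal X\to[I]$ is a special case. The learner receives $n_k\ge0$ independent examples from each $P_k$, knows their sources, and returns a predictor. We write $\Acc(n)$ for its expected accuracy at $n=(n_1,\dots,n_N)$. All maps are assumed measurable. We consider two settings.
\begin{itemize}
\item \emph{Label skew (LS).} Agents share their class-conditional distributions, so examples can be pooled by class. Here $N=I$, $p_k=1/I$, and every example of source $k$ has label $k$.
\item \emph{Arbitrary heterogeneity (AH).} The sources are the agents, and $p$ and the $P_k$ are unrestricted.
\end{itemize}

\begin{definition}
(Monotone learner). A learner is monotone if $\Acc(n')\ge\Acc(n)$ whenever $n'\ge n$ coordinatewise, for all distributions allowed in the setting.
\end{definition}

\textbf{Quantifying a contribution profile}
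The \emph{excess error} relative to a class $\cH$ is $\sup_{h\in\cH}\acc(h)-\Acc(n)$. We measure $\cH$ by its Natarajan dimension, which is the VC dimension when $I=2$. Define
\begin{equation}\label{eq:r}
r_d(n)=\max\Big\{\sum_kp_ks_k:\ s\in[0,1]^N,\ \sum_kn_ks_k^2\le d\Big\},
\qquad \sigma^2(n)=\sum_{k:p_k>0}\frac{p_k^2}{n_k}.
\end{equation}
By Cauchy--Schwarz, $r_d(n)\le\sum_{k\in T}p_k+(d\sum_{k\notin T}p_k^2/n_k)^{1/2}$ for every set $T$ containing the empty sources. Thus a poorly sampled source costs at most its weight.

\subsection{Game-theoretic Formulation}\label{sec:game}

In the LS setting, the learner announces a learning rule and a price $Q>0$. Agent $a$ chooses a vector $n^a$ of class counts from a finite nonempty set, at an arbitrary cost $\mathrm{Cost}_a(n^a)$. It also chooses counts $\hat n^a\le n^a$ to submit, selecting examples without looking at their inputs. This includes deleting examples to balance its labels. Each agent is paid $Q$ times the accuracy on an independent balanced validation sample.

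\begin{definition}
(Agent's utility). The expected utility of agent $a$ is $Q\cdot\Acc(\sum_b\hat n^b)-\mathrm{Cost}_a(n^a)$.
\end{definition}

\section{Preparation: Monotone Learning From Many Sources}

\subsection{Rethinking the Value of an Added Example}

Correcting for imbalance does not by itself make data harmless.

\begin{example}\label{ex:erm}
Let $I=2$, and let $\cH$ consist of a classifier $h$ and its complement. Suppose $h$ is correct with probability $0.8$ on class 1 and $0.25$ on class 2. Run class-balanced ERM with ties broken by a fair coin. Its expected accuracy is $\frac12+0.025\beta$, where $\beta=2\Pr(\text{ERM selects }h)-1$. At $n=(1,1)$ we have $\beta=0.05$. At $n=(2,1)$ we have $\beta=0.25(1-0.2^2)-0.75(1-0.8^2)=-0.03$. One more example takes the learner from above chance to below it.
\end{example}

Our main result removes this effect at almost no cost in the rate.

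\begin{theorem}\label{thm:main}
(Monotonicity in every source). There is an absolute constant $C$ with the following property. Let $\cH$ be a countable class of Natarajan dimension at most $d$, where $d\ge1$.
\begin{enumerate}
\item[(a)] In the LS setting there is a monotone learner whose excess error at every $n$ is at most
\[
C\,r\sqrt{\log(2I/r)},\qquad r=r_d(\lfloor n/4\rfloor).
\]
\item[(b)] In the AH setting there is a monotone learner whose excess error is at most
\[
C\,\sigma\sqrt{d\log\frac{2I}{p_{\min}\sigma}},\qquad\sigma=\sigma(n),
\]
whenever $n_k\ge4$ for all $k$ with $p_k>0$.
\end{enumerate}
\end{theorem}

In both parts, monotonicity is exact and holds on all count vectors, including those with zero entries. For example, if one class is missing and each of the others has $t\ge4$ examples, part (a) gives excess error $\tilde O(1/I+\sqrt{d/(It)})$. The reduction to an iid stream gives nothing in this case.

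\textbf{Idea of the construction}
One quarter of the data builds a library of classifiers that only grows. A second quarter computes a soft maximum $\psi$ of their scores above a threshold. This number responds predictably to new data, but the true accuracy of the corresponding mixture does not. We therefore use the other two quarters to rescale each classifier so that its expected gain over random guessing is nearly $\psi$. One factor in the rescaling is linear in the data, which makes the expected gain a sum of squares. The rescaled mixture need not be a probability vector. We show that its average over reassignments of examples to the three scoring folds is one, on \emph{every} dataset. Exponentially small errors remain, and they are absorbed by a further quadratic term and a slowly vanishing amount of random guessing.

The library can also be filled by an existing training algorithm.

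\begin{theorem}\label{thm:box}
(Black-box version). In the AH setting, let $A$ be any algorithm that returns a classifier, and fix $D\ge1$. There is a monotone learner such that, whenever $n_k\ge4$ for all $k$ with $p_k>0$,
\[
\Acc(n)\ge\Acc_A(n')-C\,\sigma(n)\sqrt{D\log\frac{2I}{p_{\min}\sigma(n)}}
\]
for every $n'\le\lfloor n/4\rfloor$ with $\sum_k\log(n'_k+2)\le D$. Here $C$ is absolute.
\end{theorem}

Taking $p_k=1$ gives agent $k$ a personalized model that may use everyone's data and whose expected accuracy is harmed by no one's.

\subsection{Limits of Monotone Learning}

\begin{theorem}\label{thm:minimax}
(Unconstrained benchmark). For all $I$ and $d$ there is a finite class of Natarajan dimension at most $d$ such that, in either setting and at every $n$, every learner has excess error at least $r_d(n)/12$ for some distributions.
\end{theorem}

\begin{remark}
(Tightness) Theorem~\ref{thm:minimax} is a standard Assouad bound and does not assume monotonicity. If every $n_k$ is zero or at least four, then $r_d(\lfloor n/4\rfloor)\le\sqrt7\,r_d(n)$. Theorem~\ref{thm:main}(a) is then optimal up to its root-logarithmic factor. The same holds for part (b) when $\max_{k:p_k>0}p_k/n_k\le\sigma/\sqrt d$, because the choice $s_k=\sqrt d\,p_k/(n_k\sigma)$ gives $r_d(n)=\sigma\sqrt d$.
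\end{remark}

Part (b) asks for a few examples from every agent. Some such requirement is necessary, and this separates arbitrary heterogeneity from label skew.

\begin{theorem}\label{thm:veto}
(Every agent has a veto). Consider any monotone learner in the AH setting.
\begin{enumerate}
\item[(a)] If $n_k=0$ for some $k$ with $p_k>0$, then $\Acc(n)=\Acc(0)$ for all distributions.
\item[(b)] Let $I=2$, let $p_k=1/N$, and let $\cH$ be the two constant classifiers. At $n=(1,\dots,1)$ the excess error is at least $1/8$ for some distributions, however large $N$ is.
\end{enumerate}
\end{theorem}

In case (b), a majority vote has excess error $O(N^{-1/2})$, so the loss is caused by monotonicity.

\section{Equilibrium Characterization}

A payment that rewards a small distance to the reference label distribution can be raised by deleting data. A payment for the accuracy of our learner cannot be raised by label-based deletion.

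\begin{theorem}\label{thm:game}
(Full submission). Use the learner of Theorem~\ref{thm:main}(a) in the game of Section~\ref{sec:game}. The following hold for all class-conditional distributions and all costs.
\begin{enumerate}
\item[(a)] Whatever the others do, raising $\hat n^a$ to $n^a$ lowers no agent's utility.
\item[(b)] There is a pure Nash equilibrium in which all collected data are submitted and which maximizes $Q\cdot\Acc-\sum_a\mathrm{Cost}_a$.
\item[(c)] Suppose instead that the submitted counts are independent Poisson variables, with means $\mu_{ai}(e_a)$ that are continuously differentiable and non-decreasing in an effort $e_a\in[0,1]$. Then the derivative of every agent's expected payment in $e_a$ lies in $[0,\,Q\sum_i\mu'_{ai}(e_a)]$.
\end{enumerate}
\end{theorem}

\begin{remark}
Part (c) gives, for payments, the derivative bounds in the definition of well-behaved utilities used by \citet{pang}, with lower constant zero. The theorem does not cover fabricated examples or deletion based on inputs.
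\end{remark}

\section{Conclusion}

Under label skew with a balanced target, the assumption that more data never hurt can be made exactly true at a small statistical price. Under arbitrary heterogeneity it can be met with a nontrivial guarantee only if every agent in the target contributes, and four examples each suffice. We leave open whether two or three suffice, whether the logarithms are needed, and whether the construction can be made efficient in computation and communication.

\appendix
\section{Omitted Proofs}

\subsection{Notation and Construction}

In Lemmas~\ref{lem:valid}--\ref{lem:compare}, $C$ denotes absolute constants that do not depend on the parameters $K$ and $D$. We fix a sufficiently large absolute constant $K$, then a sufficiently large absolute constant $D_0$, and take any $D\ge D_0$. The norm $\|\cdot\|$ is the maximum norm. For $\eps\in(0,1]$ put
\[
B=B(\eps)=D\Big(8+\log\frac{I}{p_{\min}\eps}\Big),\qquad\lambda=\lambda(\eps)=B/\eps,\qquad\tau=K\eps.
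\]
Each of $I,1/p_{\min},1/\eps,\lambda,K,5B$ is at most $e^B$. Since $\eps B(\eps)$ is increasing,
\begin{equation}\label{eq:lam}
1\le\lambda(\eps')/\lambda(\eps)\le(\eps/\eps')^2\qquad(\eps'\le\eps).
\end{equation}
A quantity is \emph{negligible} if its absolute value is at most $Ce^{-150B}$.

\textbf{Resolution}
For a count vector $m$ define
\[
R(m,\lambda)=\frac1I\sum_k\frac{\lambda}{Im_k+\lambda}\quad\text{(LS)},\qquad
R(m,\lambda)=\lambda\,\sigma^2(m)\in(0,\infty]\quad\text{(AH)}.
\]
Let $\eps(m)$ be the solution in $(0,1]$ of $\eps=R(m,\lambda(\eps))$, or $1$ if there is none. The right side is non-increasing in $\eps$ and in $m$. Hence the solution is unique and $\eps(m)$ is non-increasing. At $\eps=\eps(m)$, set $\alpha_k=Im_k/(Im_k+\lambda)$ in LS and $\alpha_k=1$ in AH. Then
\begin{equation}\label{eq:var}
\sum_kp_k(1-\alpha_k)\le\eps,\qquad\sum_{k:m_k>0}\frac{p_k^2\alpha_k^2}{m_k}\le\frac\eps\lambda=\frac{\eps^2}B.
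\end{equation}
In LS, every class with $m_k\ge1$ has $\alpha_k\ge\alpha_0:=1/(1+2B(\frac1{2I}))$. Indeed, either $\lambda\le Im_k$ and $\alpha_k\ge\frac12$, or $\eps>\frac1{2I}$ and $\lambda\le2IB(\frac1{2I})$. The constant $\alpha_0$ does not depend on $m$, and $1/\alpha_0\le5B$.

\textbf{States}
A \emph{library} is a countable indexed family of classifiers with positive weights $\varpi_h$ of total at most one. Enlarging it means adding items without changing the existing weights. A \emph{state} consists of a count vector $m$ and a library, and has resolution $\eps=\eps(m)$. An item is \emph{active} if $\varpi_h\ge e^{-B/2}$. Let $u$ be the uniform predictor. If $\eps>K^{-2}$ or no item is active, the state is \emph{idle} and outputs $u$. Consider from now on a state that is not idle, so that $\tau\le1/K$.

\textbf{Candidates}
Each active item $h$ generates one \emph{main candidate} $v^h$ and several \emph{probes}. All are maps $\mathcal X\to\mathbb R^I$, and both kinds are called candidates. Let $\mathbf e_i$ be the $i$th unit vector.
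\begin{itemize}
\item In AH, $v^h(x)=\mathbf e_{h(x)}-u$, and the probes are $\pm v^h/I$.
\item In LS, with $\bar\alpha=\sum_i\alpha_i/I$,
\[
v^h_i(x)=\alpha_i\big(\bar\alpha\,\one\{h(x)=i\}-\alpha_{h(x)}/I\big).
\]
The probes are $\pm(\alpha_0/I)\one\{h(x)=i\}(\mathbf e_i-\mathbf e_j)$ for all $i\ne j$ with $m_i,m_j\ge1$.
\end{itemize}
Give the main candidate weight $\pi_v=\varpi_h/2$ and each probe weight $\pi_v=\varpi_h/(4I^2)$. Then $\sum_v\pi_v\le1$ and $\pi_v\ge e^{-B}$. For every candidate, $u+v$ and $u-v/I$ are predictors, and $|v_y(x)|\le\alpha_k$ on examples of source $k$.

The \emph{gain} of $v$ is $\theta_v=\acc(u+v)-1/I$. Given $m_k$ examples from each source, its \emph{score} is
\[
X_v=\sum_{k:m_k>0}\frac{p_k}{m_k}\sum_{(x,y)\text{ from }k}v_y(x)\in[-1,1].
\]
Since $m_k=0$ implies $p_k\alpha_k=0$, we have $\E X=\theta$. By \eqref{eq:var}, Hoeffding's inequality and a union bound over at most $e^B$ candidates,
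\begin{equation}\label{eq:conc}
\operatorname{Var}X_v\le\eps/\lambda,\qquad\Pr(\|X-\theta\|>20\eps)\le2e^{-199B}.
\end{equation}
In LS, replacing $\alpha$ by $\tilde\alpha\in[0,1]^I$ changes $v_i^h$ by at most $|\alpha_i-\tilde\alpha_i|+2\|\alpha-\tilde\alpha\|_1/I$. Therefore
\begin{equation}\label{eq:lip}
\text{each score and each gain changes by at most }3\|\alpha-\tilde\alpha\|_1/I.
\end{equation}
Taking $\tilde\alpha=(1,\dots,1)$ gives $\theta_{v^h}\ge\acc(h)-1/I-3\eps$. This inequality also holds in AH.

Let $\theta^*=\max_v\theta_v$ and $S=\sum_{v\text{ probe}}\pi_v\theta_v^2$. Then
\begin{equation}\label{eq:S}
S\le(\theta^*)^2,\qquad\|\theta\|^2\le e^{10B}S.
\end{equation}
The first bound holds because probes come in opposite pairs, which also gives $\theta^*\ge0$. The second is immediate in AH. In LS, write $g_{ij}=P_i(h=i)-P_j(h=i)$. Then $\theta_{v^h}=I^{-2}\sum_{i,j}\alpha_i\alpha_jg_{ij}$, while the probes have gains $\pm\alpha_0g_{ij}/I^2$. Thus $\|\theta\|^2\le(I^2/\alpha_0)^2e^BS$, as required.

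\textbf{Soft maximum}
For a score vector $z$ with largest entry $z^*$, define
\begin{gather*}
\ell_v=\log\pi_v+\lambda(z_v-\tau),\qquad W=\sum_ve^{\ell_v},\qquad w_v=e^{\ell_v}/W,\\
L=\log(1+W),\qquad\omega=\frac W{1+W},\qquad\psi=\frac L\lambda.
\end{gather*}
These satisfy
\begin{equation}\label{eq:soft}
z^*-\tau-\eps\le\psi\le(z^*-\tau)_++\eps,\qquad\langle w,z\rangle\ge z^*-\eps,\qquad L\le\omega(1+L).
\end{equation}
The first follows from the bounds on $\pi$. For the second, use $\lambda\langle w,z\rangle=\log\sum_v\pi_ve^{\lambda z_v}+\sum_vw_v\log(w_v/\pi_v)$, where the last sum is non-negative. The third is equivalent to $L\le W$. In particular $\psi\le2$.

\textbf{Output}
Fix a non-increasing $C^2$ function $\chi$ equal to $1$ on $(-\infty,\frac12]$ and to $0$ on $[1,\infty)$. The state uses $m_k$ \emph{triples} of examples from source $k$. The three positions in the triples give three score vectors $X^1,X^2,X^3$. Put
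\begin{equation}\label{eq:coef}
c_v=\underbrace{\psi(X^1)\,w_v(X^1)\frac{X^3_v}{\max(X^2_v,\eps)^2}}_{c_v^{(1)}}
+\underbrace{\one\{v\text{ is a probe}\}\,\chi\big(\psi(X^1)/\tau\big)\,\pi_vX_v^3}_{c_v^{(2)}}.
\end{equation}
Let $\bar c_v$ be the average of $c_v$ over all ways of permuting the examples within each triple. Let $|\varpi|$ be the total weight of the active items. The output is
\[
f=u+\xi\sum_v\bar c_v\,v,\qquad\xi=1-4\tau-\eps(1-|\varpi|)\in[1-5\tau,\,1-4\tau].
\]

\subsection{Validity and Accuracy of the Output}

\begin{lemma}\label{lem:valid}
On every dataset, $f$ is a predictor.
\end{lemma}
\begin{proof}
Let $\Gamma=\sum_v\big[(c_v^{(1)})_++I(c_v^{(1)})_-+|c_v^{(2)}|\big]$. The maps $u$, $u+v$, $u-v/I$ and, for probes, $u-v$ are predictors. It therefore suffices to show that the average of $\Gamma$ over permutations is at most $1+4\tau$, since $f$ is then a convex combination of predictors.

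Fix the data and permute the triples independently and uniformly. The three score vectors have the same mean, and each is a sum of independent terms with the bounds used in \eqref{eq:conc}. So, except with probability $6e^{-199B}$, they are pairwise within $40\eps$. Since $\Gamma\le3I/\eps^2$ always, the exceptional event contributes negligibly. Outside it, let $z^*=\max_vX_v^1$.

If some $c_v^{(2)}\ne0$, then $\psi\le\tau$, so $z^*\le2\tau+\eps$ by \eqref{eq:soft}. Probes come in opposite pairs, so every probe has $|X_v^3|\le2\tau+41\eps\le3\tau$. Hence $\sum_v|c_v^{(2)}|\le3\tau$.

If $z^*\le\tau/2$, then $\psi\le e^{-KB/2}$ and $c^{(1)}$ contributes negligibly. Suppose $z^*>\tau/2$. The candidates with $X^1_v<z^*-200\eps$ have total $w$-mass at most $e^{-199B}$ and contribute negligibly. All others have $X_v^2,X_v^3\in[z^*-240\eps,\,z^*+40\eps]$. Their coefficients $c_v^{(1)}$ are non-negative, with sum at most
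\[
\frac{(z^*-\tau/2+\eps)(z^*+40\eps)}{(z^*-240\eps)^2}\le\frac{(z^*-\tau/4+21\eps)^2}{(z^*-240\eps)^2}\le1.
\]
The negligible terms total less than $\tau$.
\end{proof}

Permuting iid examples does not change expectations, and $X^1,X^2,X^3$ are independent. Hence $\E\,\acc(f)=1/I+\xi V$, where
\begin{equation}\label{eq:V}
V=\E\Big[\psi(X)\langle w(X),\kappa\rangle+S\,\chi\big(\psi(X)/\tau\big)\Big]\ge0,\qquad
\kappa_v=\theta_v^2\,\E\max(X_v,\eps)^{-2}.
\end{equation}

\begin{lemma}\label{lem:gain}
(i) If $\theta_v\ge\tau/16$, then $|\kappa_v-1|\le C\eps/(\lambda\theta_v^2)$.
(ii) $V\ge(1-e^{-150B})\min(S,\tau/4)$.
(iii) $\E\,\acc(f)\ge\acc(h)-9\tau$ for every active $h$.
\end{lemma}
\begin{proof}
(i) When $|X_v-\theta_v|\le20\eps$, the quantity $\theta_v^2\max(X_v,\eps)^{-2}$ differs from $1-2(X_v-\theta_v)/\theta_v$ by at most $C(X_v-\theta_v)^2/\theta_v^2$. Otherwise the two differ by at most $C/\eps^2$. Take expectations and use \eqref{eq:conc}.

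Next suppose $\theta^*\ge\tau/2$ and $\|X-\theta\|\le20\eps$. The candidates with $\theta_v<\theta^*/2$ have $w$-mass at most $\exp(B-\lambda(\theta^*/2-40\eps))\le e^{-KB/8}$. By (i),
\begin{equation}\label{eq:wk}
\langle w,\kappa\rangle\ge1-\frac{C\eps}{\lambda(\theta^*)^2}\ge\frac12.
\end{equation}

(ii) Suppose $\|X-\theta\|\le20\eps$. If $\psi\le\tau/2$, the integrand in \eqref{eq:V} is at least $S$. Otherwise \eqref{eq:soft} gives $\theta^*\ge\tau/2$, and the integrand is at least $\tau/4$ by \eqref{eq:wk}.

(iii) If $\theta^*\ge3\tau$, then $\psi\ge\theta^*-2\tau$ on the same event, so \eqref{eq:wk} gives $V\ge\theta^*-3\tau$. This is trivial for smaller $\theta^*$. Thus $\xi V\ge\theta^*-8\tau\ge\acc(h)-1/I-9\tau$.
\end{proof}

\subsection{The Effect of One Step}

A \emph{step} from a non-idle state either raises one $m_k$ by one, or enlarges the library. Primes denote the new state, and $\Delta=\eps-\eps'\ge0$. Every old candidate has a counterpart in the new state with the same weight, and we identify the two. Old probes are unchanged, so $S'\ge S$.

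\begin{lemma}\label{lem:couple}
We have $\eps'\ge\eps/2$. On the old candidates, the scores $X$ and $X'$ can be coupled with a random vector $Y$ so that, for a number $b\le1/\lambda$ with $\lambda b^2\le12\Delta$,
\[
\E[X\mid Y]=Y,\qquad\|X-Y\|\le b,\qquad\|X'-Y\|\le30\Delta.
\]
If the step raises a count $m_k\le e^{4B}$ with $p_k>0$, then $\Delta\ge e^{-20B}$.
\end{lemma}
\begin{proof}
For a library step, or if $p_k=0$, take $X=Y=X'$ and $b=0$. Otherwise let $\rho=R(m,\lambda)-R(m',\lambda)$, so that
\[
\rho=\frac{\lambda}{(Im_k+\lambda)(Im_k+I+\lambda)}\quad\text{(LS)},\qquad
\rho=\frac{\lambda p_k^2}{m_k(m_k+1)}\quad\text{(AH)}.
\]
In LS, $\rho\le1/\lambda\le\eps/2$. In AH, $m_k\ge1$ gives $\rho\le\eps/2$. Thus $\eps'=R(m',\lambda')\ge\eps-\rho\ge\eps/2$. Since $R(m',\lambda)/\lambda$ is non-increasing in $\lambda$, we also have $\eps'\le(\lambda'/\lambda)(\eps-\rho)$. By \eqref{eq:lam},
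\[
\rho\le\eps-(\eps')^3/\eps^2\le3\Delta.
\]
With the formulas for $\rho$, this proves the last claim.

In LS, raising $m_k$ at fixed $\lambda$ changes $\alpha$ by $I\rho$ in $\ell_1$ norm. Raising $\lambda$ to $\lambda'$ then weakly lowers every coordinate, by a total of $I(\eps'-\eps+\rho)\le I\rho$. So $\|\alpha'-\alpha\|_1/I\le6\Delta$.

Draw a sample with counts $m'$. Let $X$ score the old candidates without the last example of source $k$. Let $Y$ score them on the whole sample, and let $X'$ score their new counterparts on the whole sample. By \eqref{eq:lip}, $\|X'-Y\|\le18\Delta$; in AH, $X'=Y$. If $m_k=0$, then $\alpha_k=0$ and $X=Y$, so $b=0$ works. Otherwise exchangeability gives $\E[X\mid Y]=Y$, and
\[
\|X-Y\|\le b:=\frac{2p_k\alpha_k}{m_k+1},\qquad\lambda b^2\le4\rho\le12\Delta.
\]
If $b\le1/\lambda$ we are done. If not, then $b\le\lambda b^2\le12\Delta$, and we redefine $Y=X$ and $b=0$.
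\end{proof}

\begin{lemma}\label{lem:compare}
Every step satisfies $V'\ge(1-e^{-50B})V$.
\end{lemma}
\begin{proof}
\textbf{Case 1: $\theta^*<\tau/2$.}
When $\|X-\theta\|\le20\eps$ we have $\psi\le e^{-KB/4}$, so $\E\psi$ is negligible. By \eqref{eq:S}, $\kappa_v\le e^{12B}S$. Hence $V\le(1+e^{-100B})S$. Also $S\le\tau^2/4\le\tau'/4$ and $S\le S'$, so Lemma~\ref{lem:gain}(ii) gives $V'\ge(1-e^{-150B})S$. The claim follows.

\textbf{Case 2: $\theta^*\ge\tau/2$.}
Now \eqref{eq:S} and Lemma~\ref{lem:gain}(ii) give $V\ge e^{-13B}$. It suffices to prove $V'\ge V$ up to a negligible term. Throughout, $\theta^*$ and $S$ refer to the old state. Lemma~\ref{lem:couple} gives $|\theta'_v-\theta_v|\le30\Delta$ for old candidates.

\emph{Step 1: discarding weak candidates.}
Let $\mathcal R=\{v:\theta'_v\ge\theta^*/4\}$. Old members of $\mathcal R$ have $\theta_v\ge\theta^*/8$. On $\mathcal R$, set $\eta'_v=\kappa'_v-1$ and, for old $v$, $\eta_v=\kappa_v-1$. Set both to zero elsewhere. By Lemma~\ref{lem:gain}(i),
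\begin{equation}\label{eq:eta}
\|\eta\|,\ \|\eta'\|\le\frac{C\eps}{\lambda(\theta^*)^2}.
\end{equation}
For a vector $\zeta$, consider
\[
F_\zeta=\frac L\lambda\big(1+\langle w,\zeta\rangle\big)+S\,\chi\Big(\frac L{KB}\Big),
\]
noting that $L/(KB)=\psi/\tau$. Write $F(z)$ for its value at scores $z$ with the old parameters and $\zeta=\eta$. Write $F'(z)$ for its value with the new resolution, the new candidates and $\zeta=\eta'$, still using the old $S$.

In either state, on the high-probability event of \eqref{eq:conc}, the $w$-mass outside $\mathcal R$ is at most $\exp(B-\lambda(3\theta^*/4-C\eps))\le e^{-KB/4}$. All the integrands are bounded by $C/\eps^2$. So, up to negligible terms,
\begin{equation}\label{eq:ideal}
V=\E F(X),\qquad V'\ge\E F'(X').
\end{equation}

Use the coupling of Lemma~\ref{lem:couple}, extending $X'$ to the new candidates. Let $\mathcal G=\{\|Y-\theta\|\le21\eps\}$. Since $b\le\eps$, its complement has probability at most $2e^{-199B}$. For an old $v\in\mathcal R$, on $\mathcal G$,
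\[
\Big|\frac{\theta_v^2}{X_v^2}-\frac{\theta_v^2}{Y_v^2}+\frac{2\theta_v^2}{Y_v^3}(X_v-Y_v)\Big|\le\frac{Cb^2}{(\theta^*)^2},\qquad
\Big|\frac{(\theta'_v)^2}{(X'_v)^2}-\frac{\theta_v^2}{Y_v^2}\Big|\le\frac{C\Delta}{\theta^*}.
\]
The linear term has mean zero given $Y$, and $b^2\le12\Delta\theta^*$. Thus, for every old $v$,
\begin{equation}\label{eq:deta}
|\eta'_v-\eta_v|\le C\Delta/\theta^*+\text{negligible}.
\end{equation}

\emph{Step 2: derivatives in the logits.}
Consider any configuration with resolution in $[\eps/2,\eps]$, with $\zeta\in\{\eta,\eta'\}$, and with the scores of old candidates within $40\eps$ of $\theta$. New candidates may be present, with any scores and with weights up to their final values, provided $\psi\le2\theta^*$. Without new candidates, \eqref{eq:soft} gives $\psi\le\theta^*$. Differentiating,
\begin{equation}\label{eq:grad}
\frac{\partial F_\zeta}{\partial\ell_v}=\frac{\omega w_v}\lambda(1+\gamma_v),\qquad
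\gamma_v=\langle w,\zeta\rangle+\frac L\omega\big(\zeta_v-\langle w,\zeta\rangle\big)+\frac S\tau\chi'(\psi/\tau).
\end{equation}
Here $\lambda$ and $\tau$ are those of the configuration, and they are within a factor $4$ of the old ones. By \eqref{eq:soft} and \eqref{eq:eta},
\[
(L/\omega)\|\zeta\|\le(1+L)\|\zeta\|\le C\eps/\theta^*.
\]
If $\chi$ or one of its derivatives is nonzero, then $\psi\le\tau$, which forces $\theta^*\le3K\eps$. In that case $S/\tau\le CK\eps\le C/K\le C\eps/\theta^*$, using $\eps\le K^{-2}$. Hence
\begin{equation}\label{eq:gamma}
|\gamma_v|\le C\eps/\theta^*\le1/2.
\end{equation}
Along a direction $q$ in the logits, the $j$th derivatives ($j=1,2$) of $L$ and of $\langle w,\zeta\rangle$ are bounded by $\omega\|q\|^j$ and $C\|\zeta\|\|q\|^j$, respectively. The product rule and the same estimates give
\begin{equation}\label{eq:hess}
|\partial_q^2F_\zeta|\le C\omega\|q\|^2/\lambda.
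\end{equation}

\emph{Step 3: the possible loss.}
Work on $\mathcal G$, and let $\omega_0$ be the value of $\omega$ at $Y$ with the old parameters. Since $\lambda b\le1$, we have $\omega\le e\,\omega_0$ on the segment from $Y$ to $X$. By \eqref{eq:hess} and $\lambda b^2\le12\Delta$,
\[
F(X)\le F(Y)+\langle\nabla F(Y),X-Y\rangle+C\omega_0\Delta.
\]
At $Y$, \eqref{eq:soft} gives $\psi\le\omega_0(\psi+1/\lambda)\le2\omega_0\theta^*$. By \eqref{eq:deta}, replacing $\eta$ by $\eta'$ changes $F(Y)$ by at most $C\omega_0\Delta$ plus a negligible term.

\emph{Step 4: the gain from the lower threshold.}
Keep the old candidates and $\zeta=\eta'$. For $t\in[0,1]$, use scores $z=Y+t(X'-Y)$ and resolution $\eps_t=\eps-t\Delta$, with the corresponding $B_t,\lambda_t,\tau_t$. Put $\nu=\Delta/\eps_t$ and $g=\dot\lambda_t/\lambda_t$. Then $g\ge\nu$, $0\le\dot B_t/B_t\le\nu/8$, and
\[
\dot\ell_v/\lambda_t=g\,z_v+\dot z_v-\tau_t\dot B_t/B_t.
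\]
By \eqref{eq:soft} and \eqref{eq:gamma}, $\sum_vw_v(1+\gamma_v)z_v\ge z^*-C\eps$. So the motion of the logits contributes at least
\[
\omega\big[g(z^*-C\eps)-60\Delta-\tau_t\nu/4\big]
\]
to $dF_\zeta/dt$. By \eqref{eq:soft} and \eqref{eq:eta}, the explicit factor $1/\lambda_t$ contributes
\[
-g\,\psi\,(1+\langle w,\zeta\rangle)\ge-g\,\omega\big[(z^*-\tau_t)_++C\eps\big].
\]
The explicit dependence on $B_t$ inside $\chi$ contributes a non-negative amount. Since $\min(z^*,\tau_t)\ge\tau_t/2-40\eps$, $\nu\tau_t=K\Delta$ and $\nu\eps\le2\Delta$, we obtain
\[
\frac{dF_\zeta}{dt}\ge\omega\big[g(\min(z^*,\tau_t)-C\eps)-60\Delta-\tau_t\nu/4\big]\ge\omega(K/4-C)\Delta\ge\omega K\Delta/8.
\]
Similarly, $\dot W/W=\langle w,\dot\ell\rangle\ge\lambda_t(3K/8-C)\Delta\ge0$. Thus $\omega\ge\omega_0$ along the path, and the total gain is at least $\omega_0K\Delta/8$.

\emph{Step 5: new candidates.}
Raise the weights of the new candidates continuously from zero to their final values. This increases $\psi$. If its final value is at most $2\theta^*$, then $F_\zeta$ does not decrease, by \eqref{eq:grad} and \eqref{eq:gamma}. Otherwise the final value of $F_\zeta$ is at least $2\theta^*(1-\|\zeta\|)\ge\frac32\theta^*$. Its initial value is at most $\theta^*(1+\|\zeta\|)+3K\eps\,\theta^*\le\frac32\theta^*$. In both cases there is no loss.

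Combining Steps 3--5, on $\mathcal G$ and up to a negligible term,
\[
F'(X')-F(X)\ge-\langle\nabla F(Y),X-Y\rangle+(K/8-C)\,\omega_0\Delta.
\]
The last term is non-negative. The event $\mathcal G$ depends only on $Y$, so the first term integrates to zero over it. The complement of $\mathcal G$ contributes negligibly. Now \eqref{eq:ideal} completes the proof.
\end{proof}

\subsection{The Monotone Learner}

Split the examples of each source into consecutive blocks of four, and let $m^\circ=\lfloor n/4\rfloor$. The first example of each complete block is a \emph{library example}, and the other three form a triple. A \emph{nested rule} builds a library from the library examples and independent randomness, in such a way that appending examples only enlarges the library. Put
\[
\eps^\circ=\eps(m^\circ),\qquad M=\lceil\lambda(\eps^\circ)/\eps^\circ\rceil,\qquad m_k=\min(m_k^\circ,M).
\]
The learner returns the output of the state formed by $m$ and the library, using the first $m_k$ triples of source $k$.

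\begin{lemma}\label{lem:learner}
For any nested rule this learner is monotone, and $\eps^\circ\le\eps(m)\le2\eps^\circ$. Conditionally on the library, its expected accuracy is at least $\acc(h)-2K^2\eps^\circ$ for every active $h$.
\end{lemma}
\begin{proof}
In both settings $R(m,\lambda)\le R(m^\circ,\lambda)+\lambda/M$. If $\eps^\circ<1/2$, this gives $R(m,\lambda(2\eps^\circ))\le R(m,\lambda(\eps^\circ))\le2\eps^\circ$. Hence $\eps(m)\le2\eps^\circ$, which is trivial for larger $\eps^\circ$. The accuracy bound follows from Lemma~\ref{lem:gain}(iii), and is vacuous if $\eps(m)>K^{-2}$.

For monotonicity, raise one coordinate of $m^\circ$ by one. Condition on the library examples and the randomness of the rule, which are independent of the triples. If the old state is idle, its accuracy is $1/I$, and \eqref{eq:V} proves the claim. Otherwise, note that $M$ and $m$ are non-decreasing in $m^\circ$. We can therefore reach the new state by raising coordinates of $m$ one unit at a time and then enlarging the library.

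Consider one of these steps, starting at resolution $\eps$. Lemma~\ref{lem:couple}, applied at $m^\circ$, shows that the new $\eps^\circ$ is at least half the old one, and so at least $\eps/4$. By \eqref{eq:lam}, the new $M$ is at most $e^{4B}$. A step that raises a count with $p_k>0$ therefore increases $\xi$ by at least $\Delta\ge e^{-20B}$. A library step that adds an active item increases $\xi$ by at least $\eps e^{-B/2}\ge e^{-20B}$. All other steps leave the output unchanged. In the first two cases, Lemma~\ref{lem:compare} gives
\[
\xi'V'\ge(\xi+e^{-20B})(1-e^{-50B})V\ge\xi V.\qedhere
\]
\end{proof}

From here on, $C$ may depend on the absolute constants $K$ and $D_0$.

\subsection{Proof of Theorem~\ref{thm:main}}

We use the bound of \citet{hl}: a class of Natarajan dimension at most $d$ realizes at most $\sum_{i\le d}\binom ti I^{2i}$ patterns on $t$ points. For $t\ge d$ this is at most $(etI^2/d)^d$.

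Enumerate $\cH$. For each level $j\ge1$, take the inputs of the first $\min(m_k^\circ,d2^j)$ library examples from every source of positive weight. On these inputs $\cH$ has at most $G_j=(e2^jI^2/p_{\min})^d$ patterns. For each pattern, add the item $(j,h)$ with weight $2^{-j}/G_j$, where $h$ is the first classifier realizing it. The weights total at most one. A classifier that is first for its pattern stays first when points are added, so the rule is nested. Apply Lemma~\ref{lem:learner} with $D=C_1d$, for a large absolute constant $C_1\ge D_0$. The resulting learner is monotone.

Let $\eps=\eps(m)$. We may assume $\eps\le K^{-2}$, since otherwise the excess error is trivially at most $C\eps^\circ$. Take the least $j\ge1$ with $d2^j\ge M$. Since $M\le CB/\eps^2$, we have $2^j\le CC_1(B/D)/\eps^2$. Consequently
\[
\log(2^jG_j)\le Cd\,(B/D+\log C_1)\le B/2
\]
for large $C_1$, and all items of level $j$ are active.

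Fix $h^*\in\cH$, and let $h$ be the level-$j$ item with the same pattern. Let $\widehat P_k$ be the empirical distribution of source $k$ at that level; it uses at least $m_k$ examples. By \eqref{eq:var},
\[
\acc(h^*)-\acc(h)\le\eps+\sup_{\tilde h\in\cH}\sum_{k:p_k\alpha_k>0}p_k\alpha_k\,(P_k-\widehat P_k)(\tilde h\ne h^*).
\]
By symmetrization, Massart's finite-class inequality and \eqref{eq:var}, the supremum has expectation at most $2\sqrt{2(\log G_j)\,\eps^2/B}\le2\eps$. With Lemma~\ref{lem:learner}, the excess error is at most $C\eps^\circ$.

It remains to bound $\eps^\circ$. Evaluate $B$ and $\lambda$ at $\eps^\circ$. In LS, take $s_k=\sqrt{d/B}\,\lambda/(Im_k^\circ+\lambda)\in[0,1]$. Then
\[
\sum_km_k^\circ s_k^2\le(d/B)\lambda\eps^\circ=d,\qquad\frac1I\sum_ks_k=\eps^\circ\sqrt{d/B}.
\]
Thus $\eps^\circ\le r\sqrt{B/d}$, where $r=r_d(m^\circ)$. Either $\eps^\circ\le r$, or $B\le B(r)\le Cd\log(2I/r)$. This proves (a).

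In AH, $(\eps^\circ)^2\le B\sigma^2(m^\circ)\le7B\sigma^2(n)$, including when $\eps^\circ=1$ by default. Either $\eps^\circ\le\sigma(n)$, or $B\le B(\sigma(n))$. So, for any $D\ge D_0$,
\begin{equation}\label{eq:AH}
\eps^\circ\le C\sigma(n)\sqrt{D\log\frac{2I}{p_{\min}\sigma(n)}}.
\end{equation}
This proves (b).\qed

\subsection{Proof of Theorem~\ref{thm:box}}

For each $n'\le m^\circ$, run $A$ on the first $n'_k$ library examples of each source, with a random seed attached to $n'$. Give the result weight $\prod_k[(n'_k+1)(n'_k+2)]^{-1}$. These weights total at most one, and the rule is nested. Use the parameter $\max(D,D_0)$. If $\sum_k\log(n'_k+2)\le D$, the item has weight at least $e^{-2D}\ge e^{-B/2}$ and is active. Apply Lemma~\ref{lem:learner}, take expectations, and use \eqref{eq:AH}.\qed

\subsection{Proof of Theorem~\ref{thm:minimax}}

Identify the labels with $\mathbb Z_I$, and let $\mathcal X=[d]\times\mathbb Z_I$. For $\beta\in\{0,1\}^d$ let $h_\beta(t,z)=z+\beta_t$. This class has $2^d$ members, so its Natarajan dimension is at most $d$. Let $s$ attain \eqref{eq:r}, and put $\gamma_k=s_k/4$.

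Source $k$ draws $t$ uniformly. It takes $y=k$ in LS and a uniform $y$ in AH. It then sets $z=y-\beta_t$ with probability $(1+\gamma_k)/2$, and $z=y-(1-\beta_t)$ otherwise. The classifier $h_\beta$ is Bayes optimal for the target. Predicting any other label at $(t,z)$ costs at least $(\gamma_z+\gamma_{z+1})/(2dI)$ in LS, and at least $\sum_kp_k\gamma_k/(dI)$ in AH. In both settings these costs sum to $r_d(n)/4$.

Flipping one bit of $\beta$ changes the law of the data by Kullback--Leibler divergence at most $(3/d)\sum_kn_k\gamma_k^2\le3/16$. By Pinsker's inequality, the total variation distance is below $1/3$. For uniform $\beta$, any learner therefore disagrees with $h_\beta$ at each $(t,z)$ with probability at least $1/3$. Its average excess error is at least $r_d(n)/12$.\qed

\subsection{Proof of Theorem~\ref{thm:veto}}

(a) Fix a finite $\mathcal X_0\subseteq\mathcal X$ and consider distributions on $\mathcal X_0\times[I]$. Let $g(x,y)$ be the mean probability of predicting $y$ at $x$ with counts $n$, minus the same probability with no data. Then $\sum_yg(x,y)=0$. The vector $g$ does not depend on $P_k$. It is a polynomial in the other distributions, which we write as homogeneous of degree $n_j$ in $P_j$.

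Let $U$ be uniform on $\mathcal X_0\times[I]$, and let every $P_j$ with $j\ne k$ be close to $U$. Since $p_k>0$, for small $t>0$ we can choose $P_k$ so that $\sum_jp_jP_j=U-tg$. Monotonicity gives
\[
0\le\Acc(n)-\Acc(0)=\langle U-tg,g\rangle=-t\|g\|_2^2.
\]
So $g$ vanishes on a relatively open subset of the product of simplices. By homogeneity, all its coefficients vanish. Each coefficient is a positive multiple of the mean prediction on one dataset, averaged over orderings within sources, minus the mean prediction with no data. Every dataset and test input lie in some $\mathcal X_0$. Hence the order-averaged mean prediction never depends on the data, and $\Acc(n)=\Acc(0)$ for all distributions.

(b) Put all inputs at one point and encode the labels as $\pm1$. Let $\mu_k$ be the mean label of source $k$, and let $\bar\mu$ be their average. Let $\phi(\mu)$ be the mean predicted label at $n=(1,\dots,1)$, and let $\phi_0$ be the mean predicted label with no data. The function $\phi$ is affine in each $\mu_k$, and $\Acc(n)=(1+\bar\mu\phi(\mu))/2$.

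Monotonicity gives $\bar\mu(\phi-\phi_0)\ge0$. By continuity, $\phi-\phi_0$ vanishes where $\bar\mu=0$ inside the cube, so it is divisible by $\bar\mu$. The quotient has degree zero in every variable. Thus $\phi=\phi_0+c\bar\mu$, and $|\phi|\le1$ forces $c\le1$. At $\mu=\pm(\frac12,\dots,\frac12)$ the two excess errors have average $(1-c/2)/4\ge1/8$.\qed

\subsection{Proof of Theorem~\ref{thm:game}}

Examples selected without reference to their inputs remain independent draws from their class-conditional distributions. So (a) is monotonicity.

For (b), a unilateral deviation changes the deviator's utility and $Q\cdot\Acc-\sum_a\mathrm{Cost}_a$ by the same amount. Any maximizer of this function over the finite strategy space is therefore a pure Nash equilibrium. By (a), it remains a maximizer when every agent submits all its data.

For (c), the pooled counts $n$ are independent Poisson variables. Differentiating their probabilities gives
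\[
\frac{\partial}{\partial e_a}\E\,\Acc(n)=\sum_i\mu'_{ai}(e_a)\,\E\big[\Acc(n+\mathbf e_i)-\Acc(n)\big],
\]
and each difference lies in $[0,1]$.\qed

\end{document}
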